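\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lw}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ts}{\theta_\star}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Convergence of the Wang-Landau algorithm\\ with infinitely many strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Wang-Landau algorithm on a countably infinite partition, for which the flat-histogram distribution does not exist. We assume that the target and the proposal satisfy two-sided local bounds, uniformly over the strata, and that the initial biased density is integrable. For non-increasing step-sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, we prove that the sampler is recurrent and that every estimated free energy difference converges almost surely to the exact value, whatever the tails of the target. When $\sum\gamma_n^2$ is small, we obtain an error bound, valid after an explicit burn-in, which does not depend on the number of strata. Square summability is nearly optimal: on an example satisfying all the other assumptions, the sampler escapes to infinity with positive probability for $\gamma_n=\gamma_\star n^{-\alpha}$, for every $\alpha\in(0,1/2)$.
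\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL01} estimates the probabilities $\ts(i)$ that a target distribution $\pi$ gives to the cells $\X_i$ of a partition, called strata. It runs a Metropolis chain whose target is $\pi$ divided by a weight attached to each stratum, and it raises the weight of the current stratum at every iteration. The usual account of its convergence is that the weights approach $\ts$ while the samples approach the flat-histogram distribution, which gives the same mass to all the strata. This account requires finitely many strata. The update rule does not: it never refers to their number, and one only has to store the weights of the strata already visited. We ask whether the algorithm still finds $\ts$ when there is no flat histogram to converge to.

\subsection{Free energy biasing along an unbounded coordinate}

Many reaction coordinates are unbounded, such as an energy, a distance, a number of particles or a model index. The standard practice is to modify the problem. Chopin, Leli\`evre and Stoltz~\cite[Section~3.4]{CLS12} restrict the coordinate to a window, their main reason being that the fully biased density is not integrable. The window can also be adjusted during the run~\cite{TD05}. For adaptive biasing force methods, one adds a confining potential~\cite{LRS08,ELM}.

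The convergence theory has the same restriction. The analyses of the Wang-Landau algorithm in~\cite{LLC07,AL10,JR14,FJKLS}, and of its self-tuning variants in~\cite{FJLS17,FJLS18}, all use a finite partition. Bena\"im and Br\'ehier~\cite{BB19} allow a non-compact state space, but their reaction coordinate takes values in a compact set.

Our starting point is the paper of Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite{FJKLS}, who prove almost sure convergence without any projection of the weights. They write the algorithm as a stochastic approximation on probability vectors, with mean field
\begin{equation}\label{eq:meanfield}
\theta\mapsto\Big(\sum_j\frac{\ts(j)}{\theta(j)}\Big)^{-1}(\ts-\theta).
\end{equation}
This expression makes sense for infinitely many strata, and it still points straight at $\ts$. Its prefactor, however, now tends to zero as $\theta\to\ts$. The ergodicity constant of~\cite{FJKLS} is proportional to $\inf_i\ts(i)$, which vanishes. Their stability proof follows the stratum of smallest weight, which no longer exists. Finally, the Metropolis chain with the exact weights has no invariant probability, and it may be transient.

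\subsection{Objectives and main results}

We keep the step-size conditions of~\cite{FJKLS}. We replace their global bounds on the target and on the proposal by two-sided local bounds, uniform over the strata. The strata may then be arranged along any connected graph of bounded degree. We also require the initial biased density to be integrable, which holds for the usual constant initial weights. Under these assumptions we prove the following.

\begin{enumerate}[(1)]
\item Every stratum is visited infinitely often, and every ratio of weights converges almost surely to the corresponding ratio of $\ts$ (Theorems~\ref{th:rec} and~\ref{th:cvg}). No moment, growth or spectral gap condition is imposed on $\pi$. If the initial weights are summable, the normalized weights converge to $\ts$ in $\ell^1$. If $\sum_i\sqrt{\ts(i)}<\infty$, the reweighted samples satisfy a strong law of large numbers (Theorem~\ref{th:lln}).
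\item If $\sum_n\gamma_n^2$ is small, then after an explicit burn-in the mean square relative error on the ratio between any given stratum and the initial one is at most $C\sum_n\gamma_n^2$, uniformly in time. The constant depends neither on the stratum nor on the number of strata (Theorem~\ref{th:error}).
\end{enumerate}
We then show that neither the step-size condition nor the integrability condition can simply be dropped.
\begin{enumerate}[(1)]\setcounter{enumi}{2}
\item On a fixed example, the algorithm converges for $\gamma_n=\gamma_\star n^{-\alpha}$ with $1/2<\alpha\leq1$, and it escapes to infinity with positive probability for $0<\alpha<1/2$ (Theorem~\ref{th:counter}). We do not settle the case $\alpha=1/2$. If the initial biased density is not integrable and the initial weights are not already exact, convergence fails for some admissible step-sizes (Proposition~\ref{prop:improper}).
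\end{enumerate}

The threshold at $\alpha=1/2$ contrasts with finite-dimensional stochastic approximation. There, for bounded iterates and bounded martingale noise, the condition $\sum\gamma_n^2<\infty$ can be relaxed to $\gamma_n\log n\to0$; see~\cite[Section~4]{Ben99}.

When the strata are single points, the sampler is a true self-avoiding walk in the sense of~\cite{APP83}, with decaying repulsion and a confining potential. It is also a random walk among conductances which depend on its own past. Amir, Benjamini, Gurel-Gurevich and Kozma~\cite{ABGK} give recurrence criteria for such walks on trees. They also show that on $\mathbb Z^2$ a bounded monotone change of the conductances can destroy recurrence. On general graphs, Park and Ray~\cite{PR24} assume that the total variation in time of all the resistances is finite, and Li and Park~\cite{LP26} treat monotone conductances which do not depend on the walk. These results do not apply here: the graph is arbitrary, the conductances depend on the walk, and every resistance tends to infinity.

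Several of our tools are borrowed. The decomposition of the noise by a Poisson equation is classical~\cite{BMP90} and is used in~\cite{FJKLS}. Unnormalized weights are viewed as a reweighted occupation measure in~\cite{FJLS17,BB19}. Time-dependent electrical potentials serve as approximate martingales in~\cite{ABGK,PR24}. The new ingredient is Proposition~\ref{prop:key}, which bounds the effect of a weight update on a Poisson solution by $\gamma_n$ times the local size of the martingale noise, with no reference to a mixing time.

Section~\ref{sec:algo} defines the algorithm. Section~\ref{sec:results} contains the assumptions and the statements, and Section~\ref{sec:proofs} contains the proofs.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Notation and preliminaries}

Let $\X$ be a Polish space with a $\sigma$-finite reference measure $\lambda$, and let $\pi$ be a positive probability density on $\X$. Let $(\X_i)_{i\in\II}$ be a measurable partition, where $\II$ is finite or countable and has at least two elements. We write $I(x)=i$ when $x\in\X_i$, and we set
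\[
\ts(i)=\int_{\X_i}\pi\,d\lambda,\qquad \lambda_i=\lambda(\X_i).
\]
We assume that $\ts(i)>0$ for all $i$. The free energy differences are the numbers $\log(\ts(j)/\ts(i))$.

Let $q$ be a symmetric Markov transition density with respect to $\lambda$. Given weights $\tth:\II\to(0,\infty)$, a Metropolis step from $x$ proposes $y$ with law $q(x,y)\lambda(dy)$ and accepts it with probability
\begin{equation}\label{eq:accept}
1\wedge\frac{\pi(y)\,\tth(I(x))}{\pi(x)\,\tth(I(y))}.
\end{equation}
This step is reversible for the biased density $\pi/(\tth\circ I)$. The total mass of this density is $\sum_i\ts(i)/\tth(i)$, which is infinite when $\tth=\ts$ and $\II$ is infinite.

\subsection{The standard and the linearized updates}

Fix $X_0\in\X$, positive weights $\tth_0$ and deterministic step-sizes $\gamma_n\in(0,1)$, $n\geq1$. We write $I_n=I(X_n)$ and $\F_n=\sigma(X_0,\dots,X_n)$. Iteration $n\geq1$ has two parts.
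\begin{enumerate}[\quad(1)]
\item Obtain $X_n$ from $X_{n-1}$ by a Metropolis step with the weights $\tth_{n-1}$.
\item Set $\tth_n(I_n)=\tth_{n-1}(I_n)/(1-\beta_n)$ and leave the other weights unchanged.
\end{enumerate}
We treat two choices of $\beta_n$ together. The \emph{standard update} has $\beta_n=\gamma_n/(1+\gamma_n)$, so that the current weight is multiplied by $1+\gamma_n$. When $\tth_0$ is summable, define the normalized weights $\theta_n=\tth_n/\sum_j\tth_n(j)$. The \emph{linearized update} of~\cite{FJKLS} is then
\[
\theta_n(i)=\theta_{n-1}(i)+\gamma_n\theta_{n-1}(i)\big(\un_{\{I_n=i\}}-\theta_{n-1}(I_n)\big),
\]
and it corresponds to $\beta_n=\gamma_n/(1+\gamma_n-\gamma_n\theta_{n-1}(I_n))$. In both cases $\beta_n$ is determined by $\gamma_n$, $\tth_{n-1}$ and $I_n$, and
\begin{equation}\label{eq:beta}
\frac{\gamma_n}{1+\gamma_n}\leq\beta_n\leq\gamma_n,\qquad
\tth_n(i)-\tth_{n-1}(i)=\beta_n\,\tth_n(i)\,\un_{\{I_n=i\}}.
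\end{equation}

\section{Convergence without a flat histogram}\label{sec:results}

The proofs view the Metropolis kernel as an electrical network and the solutions of its Poisson equation as potentials. A weight update changes only the conductances next to the current stratum, and a unit current carries at most one unit through any edge. The update therefore changes a potential by about $\gamma_n$ times its gradient at the current position, however large the potential is elsewhere. The same gradient gives the size of the martingale noise. The adaption thus acts like a drift of at most $C\gamma_n$ standard deviations per step. Such a drift can be compensated by an equivalent change of probability when $\sum\gamma_n^2<\infty$.

\subsection{Assumptions on the dynamics, the step-sizes and the initial weights}

The first two assumptions involve a constant $\kappa\geq1$.

\begin{description}
\item[A1] For all $i\in\II$ and all $x,y\in\X_i$, one has $\pi(x)\leq\kappa\,\pi(y)$.
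\end{description}
This implies $0<\lambda_i<\infty$. It does not restrict the ratios $\ts(i)/\ts(j)$, even between neighboring strata.

\begin{description}
\item[A2] There is a connected graph on $\II$, with adjacency relation $\sim$, such that:
\begin{enumerate}[a)]
\item $q(x,y)\leq\kappa/\lambda_{I(y)}$ for all $x,y$, and $q\geq1/(\kappa\lambda_i)$ on $\X_i\times\X_i$ for all $i$;
\item if $i\sim j$, then $\int_{\X_i}\int_{\X_j}q\,d\lambda\,d\lambda\geq\lambda_i/\kappa$;
\item if $i$ and $j$ are distinct and not adjacent, then $q=0$ on $\X_i\times\X_j$.
\end{enumerate}
\item[A3] The sequence $(\gamma_n)$ is non-increasing, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.
\item[A4] The initial biased density is integrable: $\sum_i\ts(i)/\tth_0(i)<\infty$.
\end{description}

Assumption A3 is the one made in~\cite{FJKLS}. Assumption A4 holds for every target when $\tth_0\equiv1$. Here are three settings in which A1 and A2 hold.
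\begin{itemize}
\item The space is $\mathbb R^m$, the strata are the cubes $i+[0,1)^m$ for $i\in\mathbb Z^m$, and the proposal is uniform on $x+(-1,1)^m$. The target is $\pi\propto e^{-U}$, where $U$ is any Lipschitz function with $e^{-U}$ integrable.
\item The space is a connected graph with degrees at most $\kappa-1$, and the strata are its vertices. Each neighbor is proposed with probability $1/\kappa$, and the current vertex is proposed otherwise. The target is any positive probability.
\item The partition is finite, and $\pi$ and $q$ are bounded above and away from zero. This is the setting of~\cite{FJKLS}, with the additional requirement that $q$ be bounded above.
\end{itemize}
The uniformity of $\kappa$ is a real restriction. In the first setting it excludes a Gaussian target with cubes of fixed size, as well as proposals of unbounded range.

\subsection{Recurrence of the samples}

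\begin{theo}\label{th:rec}
Assume A1--A4. Then, almost surely, $\sum_{n\geq1}\gamma_n\un_{\{X_n\in\X_i\}}=\infty$ for every $i\in\II$.
\end{theo}

This result plays the role which the recurrence of the weight sequence has in~\cite{FJKLS}. It holds even when the chain with the exact weights is transient, as in the second setting above on $\mathbb Z^3$.

\subsection{Convergence of the weights}

\begin{theo}\label{th:cvg}
Assume A1--A4. Then, almost surely,
\begin{equation}\label{eq:ratio}
\lim_{n\to\infty}\frac{\tth_n(i)}{\tth_n(j)}=\frac{\ts(i)}{\ts(j)}\qquad\text{for all }i,j\in\II.
\end{equation}
If in addition $\tth_0$ is summable, then, almost surely,
\begin{equation}\label{eq:l1}
\lim_{n\to\infty}\sum_{i\in\II}|\theta_n(i)-\ts(i)|=0.
\end{equation}
\end{theo}

By the Cauchy-Schwarz inequality, A4 and the summability of $\tth_0$ together imply
\begin{equation}\label{eq:sqrt}
\sum_{i\in\II}\sqrt{\ts(i)}<\infty.
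\end{equation}
For a probability vector $\theta_0$, A4 says exactly that the prefactor in~\eqref{eq:meanfield} is positive at $\theta_0$. The normalized weights thus converge from every such starting point.

\subsection{Law of large numbers for the reweighted samples}

Set $\Gamma_n=\gamma_1+\dots+\gamma_n$. Under A3, $\sum_{k\leq n}\gamma_k\un_{\{I_k=i\}}-\log\tth_n(i)$ is bounded in $n$. When $\II$ is infinite, \eqref{eq:ratio} therefore implies that each stratum receives a vanishing fraction of $\Gamma_n$. Averages with respect to $\pi$ can still be recovered, by weighting each sample with the mass which it added to $\tth$.

\begin{theo}\label{th:lln}
Assume A1--A4 and~\eqref{eq:sqrt}. Then, for every bounded measurable function $\varphi$, almost surely,
\[
\lim_{n\to\infty}\frac{\sum_{k=1}^n\beta_k\,\tth_k(I_k)\,\varphi(X_k)}{\sum_{k=1}^n\beta_k\,\tth_k(I_k)}=\int_\X\varphi\,\pi\,d\lambda.
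\]
\end{theo}

\subsection{An error bound independent of the number of strata}

Let $o=I_0$ be the initial stratum, and set $\eps=(\sum_{n\geq1}\gamma_n^2)^{1/2}$. For $i\neq o$, define
\[
\mathcal R_i=\inf\sum_{l=0}^{L}\frac{\tth_0(j_l)}{\ts(j_l)},\qquad
T_i=\inf\Big\{n\geq0:\ \frac{\tth_n(o)}{\ts(o)}\geq\frac{\mathcal R_i}{\eps}\Big\},
\]
where the first infimum is over the paths $o=j_0\sim j_1\sim\dots\sim j_L=i$. At time $T_i$, the bias on the initial stratum has risen well above the free energy barriers on the way to $i$.

\begin{theo}\label{th:error}
Assume A1--A4. There are constants $\eps_0>0$ and $C<\infty$, depending only on $\kappa$, such that if $\eps\leq\eps_0$, then for every $i\neq o$ the time $T_i$ is almost surely finite and
\begin{align}
\PE\bigg[\sup_{n\geq T_i}\Big|\frac{\tth_n(i)}{\tth_n(o)}\,\frac{\ts(o)}{\ts(i)}-1\Big|^2\bigg]&\leq C\eps^2,\label{eq:error}\\
\PE\big[\Gamma_{T_i}\big]&\leq C\sum_{j\in\II}\log\bigg(1+\sqrt{\frac{\mathcal R_i\,\ts(j)}{\eps\,\tth_0(j)}}\bigg).\label{eq:burnin}
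\end{align}
\end{theo}

For example, take the first setting above with $U(x)=|x|$, $\tth_0\equiv1$ and $X_0=0$. The right-hand side of~\eqref{eq:burnin} is then at most a constant times $(|i|+\log(1/\eps))^{m+1}$. Use $\gamma_n=(n+n_0)^{-\alpha}$ with $1/2<\alpha<1$ and $n_0$ large. A single run then estimates the ratio $\ts(i)/\ts(o)$, which is of order $e^{-|i|}$, with relative error of order $\eps$ after a time polynomial in $|i|$. The stratum $i$ does not have to be chosen in advance.

\subsection{Sharpness of the conditions on the step-sizes and the initial weights}

Let $\X$ be the infinite rooted binary tree with the counting measure, and let $|x|$ be the depth of $x$. The strata are the vertices, and $X_0$ is the root. Each neighbor is proposed with probability $1/4$, and the current vertex is proposed otherwise. Set
\begin{equation}\label{eq:tree}
\pi(x)\propto8^{-|x|},\qquad \tth_0(x)=2^{|x|}(1+|x|)^2\,\pi(x).
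\end{equation}
Then A1 and A2 hold with $\kappa=4$, A4 holds, and $\tth_0$ is summable.

\begin{theo}\label{th:counter}
In this example, let $(\gamma_n)$ be non-increasing and such that
\[
\gamma_n\log n\to0,\qquad\frac{\sqrt n\,\gamma_n}{\log\log n}\to\infty.
\]
Then, for either update, there is an event of positive probability on which $|X_n|\to\infty$ and both~\eqref{eq:ratio} and~\eqref{eq:l1} fail.
\end{theo}

In particular, if $\gamma_n=n^{-1/2}(\log n)^b$ for large $n$, the algorithm converges on this example when $b<-1/2$, and it fails with positive probability when $b>0$.

\begin{prop}\label{prop:improper}
Assume A1 and A2. Suppose that A4 fails and that $\tth_0$ is not proportional to $\ts$. Then there is a sequence $(\gamma_n)$ satisfying A3 for which~\eqref{eq:ratio} fails with probability at least $1/2$.
\end{prop}

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants which depend only on $\kappa$ and may change from line to line. We write $\|\cdot\|$ for the supremum norm and $\un_i$ for the indicator of $\X_i$. The relation $i\simeq j$ means that $i=j$ or $i\sim j$. A function on $\II$ is identified with a function on $\X$ which is constant on each stratum.

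In Sections~\ref{sec:poisson}--\ref{sec:prooferror} we assume A1--A4 and
\begin{equation}\label{eq:small}
\eps\leq\eps_0\leq1/2.
\end{equation}
The constant $\eps_0$ depends only on $\kappa$ and will be decreased finitely many times. Note that $\gamma_n\leq\eps$ for all $n$. Condition~\eqref{eq:small} entails no loss of generality in Theorems~\ref{th:rec}--\ref{th:lln}. Indeed, given $\F_m$, the process after time $m$ is the same algorithm with step-sizes $(\gamma_{m+n})_{n\geq1}$. It satisfies A1--A4, and it satisfies~\eqref{eq:small} if $m$ is large.

\subsection{Estimates on the Poisson equation}\label{sec:poisson}

Let $\pi_i$ be the law $\pi\,d\lambda$ conditioned on $\X_i$, and let $\mu=\sum_i\pi_i$. The proposal kernel is $p(x,y)\mu(dy)$, where $p(x,y)=q(x,y)\ts(I(y))/\pi(y)$. By A1, $p(x,y)$ is within a factor $\kappa$ of $q(x,y)\lambda_{I(y)}$. By A2b and the symmetry of $q$, each stratum has at most $\kappa$ neighbors, and $\lambda_i\leq\kappa\lambda_j$ when $i\sim j$. With $K=\kappa^3$ we thus have
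\begin{equation}\label{eq:p}
p\leq K,\quad p(x,y)\leq Kp(y,x),\quad p\geq\frac1K\ \text{on }\X_i\times\X_i,\quad\iint p\,d\pi_i\,d\pi_j\geq\frac1K\ \text{if }i\sim j.
\end{equation}

We work with the relative weights $w=\tth/\ts$, and we write $w_n=\tth_n/\ts$. Let $\W$ be the set of positive functions $w$ on $\II$ such that $\sum_i1/w(i)<\infty$. By A4, $w_n\in\W$ for all $n$. For $w\in\W$, define
\[
c_w(x,y)=\frac{p(x,y)}{w(x)}\wedge\frac{p(y,x)}{w(y)},\qquad a_w(x)=\int c_w(x,y)\,\mu(dy),
\]
\[
\Lw_wg(x)=\int c_w(x,y)\big(g(x)-g(y)\big)\,\mu(dy).
\]
By~\eqref{eq:accept}, the Metropolis kernel $P_w$ satisfies $g-P_wg=w\,\Lw_wg$. For $x\in\X_i$ and $y\in\X_j$, \eqref{eq:p} gives
\begin{equation}\label{eq:c}
\frac{p(x,y)}{K\,(w(i)\vee w(j))}\leq c_w(x,y)\leq\frac{K}{w(i)\vee w(j)},
\end{equation}
\begin{equation}\label{eq:minor}
P_w(x,\cdot)\geq\frac1K\,\pi_i,\qquad\frac1{Kw(i)}\leq a_w(x)\leq\frac1{w(i)}.
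\end{equation}

The function $c_w$ is symmetric, and it is integrable because $w\in\W$. Hence, for bounded $g$ and $h$,
\begin{equation}\label{eq:sym}
\mu(h\,\Lw_wg)=\frac12\iint c_w(x,y)\big(g(x)-g(y)\big)\big(h(x)-h(y)\big)\,\mu(dx)\,\mu(dy).
\end{equation}
In particular $\mu(\Lw_wg)=0$. Suppose that $g$ is bounded and $\Lw_wg=0$. Then~\eqref{eq:sym}, \eqref{eq:c}, \eqref{eq:p} and the connectedness of the graph show that $g$ is constant almost everywhere. Since $a_w>0$, the equation then shows that $g$ is constant everywhere.

We call \emph{charge} a bounded measurable function $f$ which vanishes outside finitely many strata and satisfies $\mu(f)=0$. We fix a reference stratum $o$. It need not be $I_0$ unless we say so.

\begin{lemma}\label{lem:exist}
Let $w\in\W$. For every charge $f$, there is a unique bounded function $G_wf$ such that $\Lw_wG_wf=f$ and $\pi_o(G_wf)=0$. If $j\simeq i$ and $\varphi$ is a bounded function vanishing outside $\X_j$, then
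\begin{equation}\label{eq:edge}
\big\|G_w\big(\varphi-\mu(\varphi)\un_i\big)\big\|\leq C\|\varphi\|\,\big(w(i)\vee w(j)\big).
\end{equation}
If the charge $f$ vanishes outside the strata of a finite connected set $F\subset\II$, then
\begin{equation}\label{eq:F}
\|G_wf\|\leq C|F|^2\,\|f\|\,\max_Fw.
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness was shown above. By~\eqref{eq:minor}, the kernel
\[
P^{(i)}(x,dy)=P_w(x,dy)-K^{-1}\un_i(x)\,\pi_i(dy)
\]
is non-negative. It describes a chain which is killed with probability $1/K$ at each visit to $\X_i$.

Suppose $j\sim i$. From a point of $\X_j$, the law of this chain after one step dominates $\pi_j/K$. From $\pi_j$, it moves to $\X_i$ with probability at least $K^{-2}w(j)/(w(i)\vee w(j))$, by~\eqref{eq:c} and~\eqref{eq:p}. From any point of $\X_j$, it is thus killed within three steps with probability at least $K^{-4}w(j)/(w(i)\vee w(j))$. This last bound also holds when $j=i$. Consequently, the mean number of visits to $\X_j$ from any starting point is at most $3K^4(w(i)\vee w(j))/w(j)$.

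The function $g=\sum_{n\geq0}(P^{(i)})^n(w\varphi)$ is therefore bounded by $3K^4\|\varphi\|(w(i)\vee w(j))$. It satisfies $g-P^{(i)}g=w\varphi$, so that $\Lw_wg=\varphi-b\un_i$ for some constant $b$. Since $\mu(\Lw_wg)=0$, we have $b=\mu(\varphi)$. Subtracting $\pi_o(g)$ gives~\eqref{eq:edge}.

For a general charge, choose $j_0\in F$ and write
\[
f=\sum_{j\in F}\big(f\un_j-\pi_j(f)\un_j\big)+\sum_{j\in F}\pi_j(f)\,(\un_j-\un_{j_0}).
\]
Each $\un_j-\un_{j_0}$ is a telescopic sum along a path in $F$. Existence and~\eqref{eq:F} now follow from~\eqref{eq:edge}.
\end{proof}

The constants in the next lemma do not depend on the support of the charge.

\begin{lemma}\label{lem:positive}
Let $w\in\W$, and let $\nu$ be a finitely supported probability vector on $\II\setminus\{o\}$. Set $f=\nu-\un_o$ and $u=G_wf+2Kw(o)$. Then:
\begin{enumerate}[a)]
\item $u\geq Kw(o)$, $P_wu\leq2u$, and $\pi_j(u)\leq2Ku$ on $\X_j$ for every $j$;
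\item $u\leq Cw(o)$ on $\X_o$;
\item if $\nu=\un_i$, then $\|u\|\leq(1+K)\,\pi_i(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove a minimum principle: for $l\in\II$ and bounded $g$,
\begin{equation}\label{eq:minprinciple}
\Lw_wg\geq-\un_l\quad\Longrightarrow\quad g\geq\pi_l(g)-Kw(l).
\end{equation}
The decreasing limit $h_\infty$ of $(P^{(l)})^n1$ satisfies $w\Lw_wh_\infty=-K^{-1}\pi_l(h_\infty)\un_l$. Since $\mu(\Lw_wh_\infty)=0$, we get $\pi_l(h_\infty)=0$. Then $h_\infty$ is constant, hence zero. Now $h=g-\pi_l(g)+Kw(l)$ satisfies $h-P^{(l)}h=w(\Lw_wg+\un_l)\geq0$. Thus $h\geq(P^{(l)})^nh\to0$, which is~\eqref{eq:minprinciple}.

a) The first bound is~\eqref{eq:minprinciple} with $l=o$. It gives $P_wu=u-wf\leq u+w(o)\leq2u$. On $\X_j$ we also have $P_wu\geq\pi_j(u)/K$, by~\eqref{eq:minor}.

b) For $j\sim o$, \eqref{eq:sym} gives $\pi_j(G_wf)=\mu\big((\un_j-\un_o)G_wf\big)=\mu\big(f\,G_w(\un_j-\un_o)\big)$. Since $\mu(|f|)=2$, \eqref{eq:edge} yields $\pi_j(u)\leq C(w(o)\vee w(j))$ for all $j\simeq o$. For $x\in\X_o$, we then deduce from~\eqref{eq:c} that
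\[
a_w(x)u(x)=-1+\int c_w(x,y)\,u(y)\,\mu(dy)\leq C.
\]
We conclude by~\eqref{eq:minor}.

c) Applying~\eqref{eq:minprinciple} to $-u$ with $l=i$ gives $u\leq\pi_i(u)+Kw(i)$. On $\X_i$ we have $u=P_wu+w(i)\geq w(i)$, so that $w(i)\leq\pi_i(u)$.
\end{proof}

We now estimate the effect of a change in one weight. For a given charge $f$, set
\[
D_w(x)=\int P_w(x,dy)\,\big|G_wf(y)-G_wf(x)\big|.
\]

\begin{lemma}\label{lem:perturb}
Let $w,w'\in\W$ differ only at $i$, with $1-\delta\leq w'(i)/w(i)\leq(1-\delta)^{-1}$ for some $\delta\leq1/2$. Let $f$ be a charge, $g=G_wf$ and $g'=G_{w'}f$. Then:
\begin{enumerate}[a)]
\item $\|g'-g\|\leq C\delta\|g\|$;
\item $|g'-g|\leq C\delta\big(D_w+\pi_i(D_w)\big)$ on $\X_i$;
\item $\pi_l(|g'-g|)\leq C\delta\,\pi_i(D_w)$ for every $l\in\II$;
\item $\pi_i(D_{w'})\leq C\pi_i(D_w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\{j\simeq i:\ w(j)\leq2Kw(i)\}$. We have $|c_w-c_{w'}|\leq2\delta c_w$. This difference vanishes unless one argument lies in $\X_i$ and the other lies in a stratum of $F$. Indeed, if $x\in\X_i$, $y\in\X_j$ and $w(j)>2Kw(i)$, then~\eqref{eq:p} shows that both conductances are equal to $p(y,x)/w(j)$.

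The function $\psi=(\Lw_w-\Lw_{w'})g$ is therefore a charge carried by $F$, and $g'-g=G_{w'}\psi$. By~\eqref{eq:c}, \eqref{eq:minor} and the symmetry of $c_w$,
\begin{equation}\label{eq:psi}
\|\psi\|\leq\frac{C\delta\|g\|}{w(i)},\qquad|\psi|\leq\frac{2\delta D_w}{w(i)}\ \text{on }\X_i,\qquad\mu(|\psi|)\leq\frac{4\delta\,\pi_i(D_w)}{w(i)}.
\end{equation}
Since $|F|\leq K+1$ and $\max_Fw'\leq2Kw(i)$, item a) follows from~\eqref{eq:F}.

For the other items we need a bound in terms of $\mu(|\psi|)$ instead of $\|\psi\|$. We obtain it by spreading the charge over one step of the chain. Set
\[
s=\psi/a_{w'},\qquad\bar\psi(x)=\int c_{w'}(x,y)\,s(y)\,\mu(dy).
\]
Then $\Lw_{w'}s=\psi-\bar\psi$. Hence $\bar\psi$ is a charge, and
\[
g'-g=s-\pi_o(s)+G_{w'}\bar\psi,\qquad|s|\leq Kw'|\psi|\leq Cw(i)|\psi|.
\]
For $j\in F$ and $l\simeq j$, let $\varphi_{jl}(x)=\un_l(x)\int_{\X_j}c_{w'}(x,y)s(y)\mu(dy)$. By~\eqref{eq:c},
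\[
\|\varphi_{jl}\|\leq K^2\,\frac{w'(j)}{w'(j)\vee w'(l)}\,\mu(|\psi|).
\]
These functions sum to $\bar\psi$, whose integral is zero. Thus
\[
\bar\psi=\sum_{j,l}\big(\varphi_{jl}-\mu(\varphi_{jl})\un_j\big)+\sum_{j,l}\mu(\varphi_{jl})\,(\un_j-\un_i).
\]
Each sum has at most $(K+1)^2$ terms. Applying~\eqref{eq:edge} to each term gives $\|G_{w'}\bar\psi\|\leq Cw(i)\mu(|\psi|)$. We have proved that
\[
|g'-g|\leq Cw(i)\big(|\psi|+\mu(|\psi|)\big)\qquad\text{on }\X.
\]
Together with~\eqref{eq:psi}, this gives b) and c). Finally, the triangle inequality and~\eqref{eq:c} give
\[
\pi_i(D_{w'})\leq4\pi_i(D_w)+\pi_i(|g'-g|)+K\sum_{l\simeq i}\pi_l(|g'-g|),
\]
so that d) follows from c).
\end{proof}

\subsection{The adaption error is dominated by the noise}

For a charge $f$, set $g_n=G_{w_n}f$ and
\[
\Delta_{n+1}=g_n(X_{n+1})-P_{w_n}g_n(X_n),\qquad e_n=g_n(X_n)-g_{n-1}(X_n).
\]
The $\Delta_n$ are martingale increments, and $e_n$ is the error caused by the adaption. The Poisson equation gives
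\begin{equation}\label{eq:decomp}
g_{n+1}(X_{n+1})-g_n(X_n)=-w_n(X_n)f(X_n)+\Delta_{n+1}+e_{n+1}.
\end{equation}
Define also
\[
d_n=D_{w_n}(X_n)+\pi_{I_n}(D_{w_n}),\qquad\sigma_n=\PE\big[|\Delta_{n+1}|\,\big|\,\F_n\big].
\]
For fixed $n$, $w_n$ takes finitely many values, so all these variables are measurable and bounded.

\begin{prop}\label{prop:key}
Let $f$ be a charge which is constant on each stratum. Then
\begin{gather}
w_n(X_n)|f(X_n)|\leq d_n,\qquad\sigma_n\leq2d_n,\label{eq:key0}\\
|e_n|+\sup_{l\in\II}|\pi_l(g_n-g_{n-1})|\leq C\gamma_nd_n\qquad(n\geq1),\label{eq:key1}\\
d_n\leq C\big(\sigma_n+\PE[\sigma_{n+1}\,|\,\F_n]\big).\label{eq:key2}
\end{gather}
\end{prop}

\begin{proof}
For $g=G_wf$ we have $w|f|=|g-P_wg|\leq D_w$, which gives~\eqref{eq:key0}. Estimate~\eqref{eq:key1} follows from items b) and c) of Lemma~\ref{lem:perturb}, with $w=w_n$, $w'=w_{n-1}$, $i=I_n$ and $\delta=\gamma_n$.

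Set $\sigma_w(x)=\int P_w(x,dy)|g(y)-P_wg(x)|$, so that $\sigma_n=\sigma_{w_n}(X_n)$. On $\X_i$, \eqref{eq:minor} gives $|\pi_i(g)-P_wg|\leq K\sigma_w$. Moreover, $g-P_wg$ is equal to the constant $w(i)f(i)$ on $\X_i$. Integrating against $\pi_i$, we get $w(i)|f(i)|\leq K\pi_i(\sigma_w)$. We also have $w(i)|f(i)|\leq\pi_i(D_w)$ and $D_w\leq\sigma_w+w|f|$. Therefore
\begin{equation}\label{eq:Dsigma}
\pi_i(D_w)\leq(1+K)\pi_i(\sigma_w),\qquad d_n\leq\sigma_n+2\pi_{I_n}(D_{w_n}).
\end{equation}
Let $w^+$ be the value taken by $w_{n+1}$ when $I_{n+1}=I_n$. It is $\F_n$-measurable. Using successively Lemma~\ref{lem:perturb}d, \eqref{eq:Dsigma} and~\eqref{eq:minor}, we obtain
\[
\pi_{I_n}(D_{w_n})\leq C\pi_{I_n}(D_{w^+})\leq C\pi_{I_n}(\sigma_{w^+})\leq C\,\PE[\sigma_{n+1}\,|\,\F_n].
\]
This proves~\eqref{eq:key2}.
\end{proof}

We introduce the reweighted occupation times
\[
\ell_n(j)=\sum_{k=0}^{n-1}w_k(j)\,\un_{\{I_k=j\}}.
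\]
A weight changes only when its stratum is visited, and then by a factor at most $2$. Hence
\begin{equation}\label{eq:well}
w_n(o)\leq2\big(w_0(o)\vee\ell_n(o)\big).
\end{equation}
When $f=\nu-\un_o$ as in Lemma~\ref{lem:positive}, we write $u_n=g_n+2Kw_n(o)$. In this case $f=-1$ on $\X_o$, so~\eqref{eq:beta} and~\eqref{eq:key0} give $w_n(o)-w_{n-1}(o)\leq\gamma_nd_n$. With~\eqref{eq:key1}, this yields
\begin{equation}\label{eq:keyu}
|u_n(X_n)-u_{n-1}(X_n)|+\sup_{l\in\II}|\pi_l(u_n-u_{n-1})|\leq C\gamma_nd_n.
\end{equation}
We use the convention $\gamma_{-1}=\gamma_0=\gamma_1$.

\subsection{Proof of Theorem~\ref{th:rec} and of~\eqref{eq:ratio}}\label{sec:proofrec}

The next proposition compares the occupation of the whole space with that of the initial stratum.

\begin{prop}\label{prop:excursion}
Assume $I_0=o$, and let $f=\nu-\un_o$ be as in Lemma~\ref{lem:positive}. For $r\geq w_0(o)$, set
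\[
\tau_r=\inf\{n:\ \ell_n(o)\geq r\},\qquad Y_n=\sum_j\nu(j)\ell_n(j)+u_n(X_n)+\sum_{k=1}^n\gamma_kd_k.
\]
Then, for every $t>0$,
\[
\PP\Big(\sup_{n\leq\tau_r}Y_n>tr\Big)\leq Ct^{-3/4}.
\]
\end{prop}

\begin{proof}
By~\eqref{eq:decomp}, \eqref{eq:keyu} and~\eqref{eq:key2}, there is a constant $C_1$, depending only on $\kappa$, such that
\begin{gather*}
Y_{n+1}-\ell_{n+1}(o)\leq Y_n-\ell_n(o)+\Delta_{n+1}+C_1\gamma_{n+1}d_{n+1},\\
d_n\leq C_1\big(\sigma_n+\PE[\sigma_{n+1}\,|\,\F_n]\big).
\end{gather*}
We compensate the term $C_1\gamma_{n+1}d_{n+1}$ by a change of probability. Set
\[
\xi_{n+1}=\operatorname{sgn}(\Delta_{n+1})-\PE[\operatorname{sgn}(\Delta_{n+1})\,|\,\F_n],\qquad
\Lambda_n=\prod_{k=0}^{n-1}\big(1-3C_1^2\gamma_{k-1}\xi_{k+1}\big).
\]
If $\eps_0$ is small, each factor lies in $[1/2,3/2]$. The factor of index $k$ has conditional mean $1$, and its powers $2$ and $-3$ have conditional means at most $1+C\gamma_{k-1}^2$. Thus $(\Lambda_n)$ is a martingale bounded in $L^2$. By Fatou's lemma, its limit satisfies $\PE[\Lambda_\infty^{-3}]\leq e^{C\eps^2}\leq C$. Let $\widetilde\PP$ be the probability with density $\Lambda_\infty$. H\"older's inequality gives
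\begin{equation}\label{eq:holder}
\PP(E)\leq\PE[\Lambda_\infty^{-3}]^{1/4}\,\widetilde\PP(E)^{3/4}\leq C\,\widetilde\PP(E)^{3/4}
\end{equation}
for every event $E$. Moreover,
\[
\widetilde\PE[\Delta_{n+1}\,|\,\F_n]=-3C_1^2\gamma_{n-1}\sigma_n,\qquad
\widetilde\PE[\sigma_{n+1}\,|\,\F_n]\geq\tfrac12\,\PE[\sigma_{n+1}\,|\,\F_n].
\]

Set $\Pi_n=C_1\gamma_nd_n+2C_1^2\gamma_{n-1}\sigma_n$ and $M_n=3r+Y_n-\ell_n(o)-\Pi_n$. Since $\gamma_n\leq\gamma_{n-1}$,
\[
\widetilde\PE[M_{n+1}\,|\,\F_n]\leq3r+Y_n-\ell_n(o)-3C_1^2\gamma_{n-1}\sigma_n-C_1^2\gamma_n\,\PE[\sigma_{n+1}\,|\,\F_n]\leq M_n.
\]
So $(M_n)$ is a supermartingale under $\widetilde\PP$.

By Lemma~\ref{lem:positive}a, $D_{w_n}\leq P_{w_n}u_n+u_n\leq3u_n$, and then $d_n\leq Cu_n(X_n)$. With~\eqref{eq:key0}, this gives $\Pi_n\leq C\eps\,u_n(X_n)\leq Y_n/2$ if $\eps_0$ is small. Next, $\ell_1(o)=w_0(o)\leq r$, and~\eqref{eq:well} gives $\ell_{n+1}(o)\leq3\ell_n(o)$ for $n\geq1$. Hence $\ell_n(o)\leq3r$ for $n\leq\tau_r$. It follows that $M_n\geq Y_n/2\geq0$ for $n\leq\tau_r$.

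Finally, $M_0\leq3r+u_0(X_0)\leq Cr$ by Lemma~\ref{lem:positive}b. The maximal inequality for non-negative supermartingales gives $\widetilde\PP(\sup_{n\leq\tau_r}Y_n>tr)\leq C/t$. We conclude by~\eqref{eq:holder}.
\end{proof}

We also need a local averaging lemma. Given Lemma~\ref{lem:perturb}a, its proof is the usual one in stochastic approximation.

\begin{lemma}\label{lem:local}
Let $f$ be a charge carried by a finite connected set $F$, and let $S_n=\sum_{j\in F}w_n(j)$. Then the series $\sum_{n\geq1}\beta_nw_n(X_n)f(X_n)/S_n$ converges almost surely. Moreover, for every $N\geq1$,
\begin{equation}\label{eq:local}
\PE\bigg[\max_{m\leq N}\Big|\sum_{n=1}^m\frac{\beta_nw_n(X_n)f(X_n)}{S_n}\Big|\bigg]\leq C|F|^2\|f\|\Big(\sum_{n=1}^N\gamma_n^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, assume $|F|^2\|f\|=1$. Then $\|g_n\|\leq CS_n$ by~\eqref{eq:F}. Replacing $\beta_n$ by $\gamma_n$ changes the $n$-th term by at most $\gamma_n^2$. Set $b_n=\gamma_n/S_n$, which is non-increasing and $\F_n$-measurable. By~\eqref{eq:decomp},
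\begin{align*}
\sum_{n=1}^mb_nw_n(X_n)f(X_n)={}&\sum_{n=1}^mb_n\Delta_{n+1}+\sum_{n=1}^mb_ne_{n+1}-\sum_{n=1}^m(b_n-b_{n+1})\,g_{n+1}(X_{n+1})\\
&+b_1g_1(X_1)-b_{m+1}g_{m+1}(X_{m+1}).
\end{align*}
The first sum is a martingale with increments bounded by $C\gamma_n$. By Lemma~\ref{lem:perturb}a, $|b_ne_{n+1}|\leq C\gamma_n^2$. The terms of the third sum are bounded by
\[
C(b_n-b_{n+1})S_{n+1}\leq C(\gamma_n-\gamma_{n+1}+2\gamma_n^2).
\]
The last two terms are bounded by $C\gamma_1$ and $C\gamma_{m+1}$. The two claims follow from the convergence theorem for martingales bounded in $L^2$ and from Doob's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rec} and of~\eqref{eq:ratio}]
Take $o=I_0$. We first show that
\begin{equation}\label{eq:diverge}
w_n(o)\to\infty\quad\text{almost surely.}
\end{equation}
Let $z=\sum_j1/w_0(j)$, which is finite by A4. Fix $\eta\in(0,w_0(o)/2]$ and an integer $n\geq w_0(o)/\eta$. Let $\nu$ be proportional to $1/w_0$ on the set of strata $j\neq o$ within graph distance $n$ of $o$. The weights are non-decreasing in time, so
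\[
n\leq\sum_j\frac{\ell_n(j)}{w_0(j)}\leq zY_n+\frac{\ell_n(o)}{w_0(o)}.
\]
On the event $\{\ell_n(o)<\eta n\}$, we thus have $Y_n>n/(2z)$ and $n<\tau_{\eta n}$. Proposition~\ref{prop:excursion} gives
\begin{equation}\label{eq:linear}
\PP\big(\ell_n(o)<\eta n\big)\leq C(z\eta)^{3/4}.
\end{equation}

We pass to an almost sure statement by the argument of Jeulin's lemma~\cite{Jeu82}. Suppose that the event $E=\{\sup_nw_n(o)\leq M\}$ has positive probability for some $M$. Choose $\eta$ so that the right-hand side of~\eqref{eq:linear} is at most $\PP(E)/2$. Then $\PE[\un_E\,\ell_n(o)]\geq\eta n\PP(E)/2$ for all large $n$. On the other hand, on $E$, \eqref{eq:beta} gives
\[
\sum_{n\geq1}(\gamma_n-\gamma_{n+1})\,\ell_{n+1}(o)=\gamma_1w_0(o)+\sum_{n\geq1}\gamma_nw_n(o)\un_{\{I_n=o\}}\leq2M.
\]
Taking expectations on $E$ contradicts $\sum_nn(\gamma_n-\gamma_{n+1})=\sum_n\gamma_n=\infty$. This proves~\eqref{eq:diverge}.

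Now let $F$ be a finite connected set containing $o$. Then $S_n$ increases to infinity. By Lemma~\ref{lem:local} and Kronecker's lemma, for every charge $f$ carried by $F$,
\begin{equation}\label{eq:kronecker}
\frac1{S_n}\sum_{k=1}^n\beta_kw_k(X_k)f(X_k)\to0\quad\text{almost surely.}
\end{equation}
For $f=\un_j-\un_o$ with $j\in F$, this means by~\eqref{eq:beta} that $(w_n(j)-w_n(o))/S_n\to0$. Summing over $j$ gives $S_n/w_n(o)\to|F|$. Hence $w_n(j)/w_n(o)\to1$ for all $j\in F$, and~\eqref{eq:ratio} follows.

In particular $w_n(i)\to\infty$ for every $i$. Since $\log(w_n(i)/w_0(i))\leq2\sum_{k=1}^n\gamma_k\un_{\{I_k=i\}}$, Theorem~\ref{th:rec} follows too.
\end{proof}

\subsection{Two maximal inequalities, uniform over the strata}

To obtain~\eqref{eq:l1}, we must show that no mass accumulates on distant strata. In this section $i\neq o$, $f=\un_i-\un_o$ and $R_n=\pi_i(u_n)$. Up to the term $2Kw_n(o)$, $R_n$ is the effective resistance between $\pi_o$ and $\pi_i$ at time $n$.

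\begin{prop}\label{prop:L2}
Let $X_0$ be arbitrary. Let $r\geq w_0(o)/2$ and $\rho=R_0/r$. Then
\[
\PE\bigg[\sup_{n\geq0}\Big(\frac{\ell_n(i)-\ell_n(o)}{r+\ell_n(o)}\Big)^2\bigg]\leq C(\rho+\rho^2+\eps^2).
\]
\end{prop}

\begin{proof}
We bound the noise by the resistance, then the growth of the resistance by the noise, and combine the two bounds.

Set $V_n=r+\ell_n(o)$. The variable $V_{n+1}$ is $\F_n$-measurable, and $V_n\leq V_{n+1}\leq5V_n$ by~\eqref{eq:well}. Set
\[
U_n=C_2\Big(R_0+\sum_{k=1}^n\gamma_kd_k\Big).
\]
Recall that $u_n\geq0$ and $g_n=u_n-\pi_o(u_n)$. By Lemma~\ref{lem:positive}c, \eqref{eq:key1} and~\eqref{eq:keyu}, we can choose $C_2\geq1$, depending only on $\kappa$, so that
\begin{equation}\label{eq:U}
\|g_n\|\leq\|u_n\|\leq U_n,\qquad|e_n|+|u_n(X_n)-u_{n-1}(X_n)|\leq U_n-U_{n-1}.
\end{equation}
Since $d_n\leq2\|u_n\|$, we have $U_n-U_{n-1}\leq2C_2\eps U_n$. Thus $U_n\leq2U_{n-1}$ if $\eps_0$ is small. Define
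\[
J_N=\frac{U_0}{V_0}+\sum_{n=1}^N\frac{U_n-U_{n-1}}{V_n}=\frac{U_N}{V_N}+\sum_{n=0}^{N-1}U_n\Big(\frac1{V_n}-\frac1{V_{n+1}}\Big).
\]
Then $U_N/V_N\leq J_N\leq J_{N+1}\leq2J_N$. Finally, set
\[
v_n=\PE[\Delta_{n+1}^2\,|\,\F_n],\qquad Q_N=\PE\bigg[\sum_{n=0}^{N-1}\frac{v_n}{V_{n+1}^2}\bigg].
\]

\emph{Bound on the noise.} Let $h_n=U_n-u_n(X_n)\in[0,U_n]$. By~\eqref{eq:U},
\[
h_{n+1}\geq U_n-u_n(X_{n+1})=h_n+w_n(X_n)f(X_n)-\Delta_{n+1}\geq0.
\]
Since $w_n(X_n)f(X_n)\geq-(V_{n+1}-V_n)$, squaring gives
\[
v_n\leq\PE[h_{n+1}^2\,|\,\F_n]-h_n^2+2h_n(V_{n+1}-V_n).
\]
We divide by $V_{n+1}^2$, take expectations and sum by parts:
\begin{align}
Q_N&\leq\PE\bigg[\frac{U_N^2}{V_N^2}+\sum_{n=0}^{N-1}U_n^2\Big(\frac1{V_n^2}-\frac1{V_{n+1}^2}\Big)+2\sum_{n=0}^{N-1}U_n\Big(\frac1{V_n}-\frac1{V_{n+1}}\Big)\bigg]\notag\\
&\leq\PE\big[3J_N^2+2J_N\big].\label{eq:Q}
\end{align}

\emph{Bound on the resistance.} By the Cauchy-Schwarz inequality,
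\[
J_N\leq C_2\rho+C_2\,\eps\Big(\sum_{n=1}^N\frac{d_n^2}{V_n^2}\Big)^{1/2}.
\]
By~\eqref{eq:key2} and Jensen's inequality, $d_n^2\leq C(v_n+\PE[v_{n+1}\,|\,\F_n])$. Since $V_{n+2}\leq25V_n$, we obtain $\PE[J_N^2]\leq C\rho^2+C\eps^2Q_{N+2}$.

Let $x=\PE[J_N^2]^{1/2}$, which is finite. By~\eqref{eq:Q} and $J_{N+2}\leq4J_N$,
\[
x^2\leq C\rho^2+C\eps^2(x^2+x).
\]
If $\eps_0$ is small, this implies $x\leq C(\rho+\eps^2)$. Letting $N\to\infty$ and using~\eqref{eq:Q} again,
\begin{equation}\label{eq:JQ}
\PE[J_\infty^2]+Q_\infty\leq C(\rho+\rho^2+\eps^2).
\end{equation}

\emph{Conclusion.} Summing~\eqref{eq:decomp} gives
\[
\ell_n(i)-\ell_n(o)=g_0(X_0)-g_n(X_n)+\sum_{k=1}^ne_k+\sum_{k=1}^n\Delta_k.
\]
By~\eqref{eq:U}, the first three terms contribute at most $3U_n\leq3V_nJ_\infty$. Since $(V_k)$ is non-decreasing, summation by parts bounds the last term by $2V_n\sup_m|\sum_{k=1}^m\Delta_k/V_k|$. By Doob's inequality, this supremum has second moment at most $4Q_\infty$. The result follows from~\eqref{eq:JQ}.
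\end{proof}

To return from occupation times to weights, define
\begin{equation}\label{eq:B}
B_n(j)=\sum_{k=0}^n\gamma_kw_k(j)\un_{\{I_k=j\}}=\sum_{k=0}^{n-1}(\gamma_k-\gamma_{k+1})\,\ell_{k+1}(j)+\gamma_n\,\ell_{n+1}(j).
\end{equation}
The coefficients on the right are non-negative, do not depend on $j$, and sum to $\gamma_1$. By~\eqref{eq:beta},
\begin{equation}\label{eq:Bw}
0\leq B_n(j)-\big(w_n(j)-w_0(j)\big)\leq\gamma_1w_n(j).
\end{equation}

The bound in Proposition~\ref{prop:L2} deteriorates when $R_0$ is large. The next result removes this dependence, because a stratum behind a large resistance is unlikely to be visited early.

\begin{prop}\label{prop:maximal}
Assume $I_0=o$, and set $Z_j=\sup_{n\geq0}\,(w_n(j)-w_0(j))/w_n(o)$. Then $\PE[\sqrt{Z_j}]\leq C$ for every $j\in\II$.
\end{prop}

\begin{proof}
We have $Z_o\leq1$. For $i\neq o$, let $Z=\sup_{n\geq1}\ell_n(i)/\ell_n(o)$. By~\eqref{eq:B} and~\eqref{eq:Bw}, $Z_i\leq2Z$.

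Fix $t\geq1$, and let $r=w_0(o)\vee(R_0/t)$ and $\tau=\tau_r$. By~\eqref{eq:diverge} and~\eqref{eq:well}, $\tau$ is almost surely finite. We claim that the event
\[
E=\{\ell_\tau(i)=0,\ R_\tau\leq2C_2R_0\}
\]
satisfies $\PP(E^c)\leq Ct^{-3/4}$. If $r=w_0(o)$, then $\tau=1$ and $R_1\leq U_1\leq2U_0$, so $E$ is certain. Otherwise $R_0=tr$. For a constant $c>0$, Proposition~\ref{prop:excursion} shows that $\sup_{n\leq\tau}Y_n\leq cR_0$ outside an event of probability at most $C(ct)^{-3/4}$. Suppose that this bound holds, with $c$ small. By~\eqref{eq:keyu}, $|R_n-R_0|\leq R_0/2$ for $n\leq\tau$. A visit to $\X_i$ at a time $n\leq\tau$ would give
\[
Y_n\geq u_n(X_n)\geq\frac{R_n}{2K}\geq\frac{R_0}{4K}
\]
by Lemma~\ref{lem:positive}a, which is impossible if $c<1/(4K)$. This proves the claim.

Given $\F_\tau$, apply Proposition~\ref{prop:L2} to the algorithm restarted at time $\tau$, with $\ell_\tau(o)$ in place of $r$. This is allowed because $w_\tau(o)\leq2\ell_\tau(o)$ by~\eqref{eq:well}. On $E$, the corresponding $\rho$ is at most $2C_2t$, and $\ell_n(i)=0$ for $n\leq\tau$. Hence $\PE[Z^2\un_E]\leq Ct^2$. For $s\geq1$, the choice $t=s^{8/11}$ gives
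\[
\PP(Z>s)\leq Ct^{-3/4}+Ct^2s^{-2}\leq Cs^{-6/11}.
\]
Since $6/11>1/2$, the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lln} and of~\eqref{eq:l1}}

Take $o=I_0$. Condition~\eqref{eq:sqrt} holds under the assumptions of either statement. By Proposition~\ref{prop:maximal}, $\sum_i\sqrt{\ts(i)Z_i}$ has finite mean. Hence $\sum_i\ts(i)Z_i<\infty$ almost surely.

Let $\varphi$ be bounded and $i\in\II$. Apply~\eqref{eq:kronecker} to $f=\varphi\un_i-\pi_i(\varphi)\un_o$. Since $S_n/w_n(o)\to|F|$ and $w_n(o)\to\infty$, we get
\[
\frac1{w_n(o)}\sum_{k=1}^n\beta_kw_k(i)\,\varphi(X_k)\,\un_{\{I_k=i\}}\to\pi_i(\varphi)\quad\text{almost surely.}
\]
By~\eqref{eq:beta}, the left-hand side is bounded by $\|\varphi\|Z_i$. We multiply by $\ts(i)$, sum over $i$ and use dominated convergence:
\[
\frac1{w_n(o)}\sum_{k=1}^n\beta_k\,\tth_k(I_k)\,\varphi(X_k)\to\int_\X\varphi\,\pi\,d\lambda\quad\text{almost surely.}
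\]
Dividing by the same relation for $\varphi=1$ proves Theorem~\ref{th:lln}.

If $\tth_0$ is summable, the case $\varphi=1$ also gives $\sum_j\tth_n(j)/w_n(o)\to1$. By~\eqref{eq:ratio}, $\tth_n(i)/w_n(o)\to\ts(i)$. Thus $\theta_n(i)\to\ts(i)$ for every $i$, and Scheff\'e's lemma gives~\eqref{eq:l1}.\qed

\subsection{Proof of Theorem~\ref{th:error}}\label{sec:prooferror}

The time $T_i$ is finite by~\eqref{eq:diverge}. Summing~\eqref{eq:edge} along a path from $o$ to $i$ gives $R_0\leq C\mathcal R_i$. Note also that $w_0(i)+w_0(o)\leq\mathcal R_i$. Apply Proposition~\ref{prop:L2} with $r=\mathcal R_i/\eps^2$. The variable
\[
\zeta=\sup_{n\geq0}\frac{|\ell_n(i)-\ell_n(o)|}{r+\ell_n(o)}
\]
then satisfies $\PE[\zeta^2]\leq C\eps^2$.

Let $n\geq T_i$, so that $\mathcal R_i\leq\eps w_n(o)$ and $\gamma_1r\leq w_n(o)$. By~\eqref{eq:B} and~\eqref{eq:Bw},
\[
|B_n(i)-B_n(o)|\leq\zeta\big(\gamma_1r+B_n(o)\big)\leq3\zeta w_n(o).
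\]
Using~\eqref{eq:Bw} again,
\begin{align*}
|w_n(i)-w_n(o)|&\leq3\zeta w_n(o)+\mathcal R_i+\eps\big(w_n(i)+w_n(o)\big)\\
&\leq3(\zeta+\eps)\,w_n(o)+\eps\,|w_n(i)-w_n(o)|.
\end{align*}
Since $\eps\leq1/2$, we get $|w_n(i)/w_n(o)-1|\leq6(\zeta+\eps)$. This proves~\eqref{eq:error}.

Next, $w_{T_i}(o)\leq2\mathcal R_i/\eps$ and $\gamma_k\leq-2\log(1-\beta_k)$. Therefore
\[
\Gamma_{T_i}\leq2\sum_j\log\frac{w_{T_i}(j)}{w_0(j)}\leq2\sum_j\log\Big(1+\frac{2Z_j\mathcal R_i}{\eps\,w_0(j)}\Big)\leq4\sum_j\log\bigg(1+\sqrt{\frac{2Z_j\mathcal R_i}{\eps\,w_0(j)}}\bigg).
\]
Jensen's inequality, Proposition~\ref{prop:maximal} and the bound $\log(1+Cx)\leq C\log(1+x)$, valid for $C\geq1$ and $x\geq0$, give~\eqref{eq:burnin}.\qed

\subsection{Proof of Theorem~\ref{th:counter}}

On a tree, the drift which we compensated in Proposition~\ref{prop:excursion} can be computed, and it points away from the root. We show that it prevails when $\gamma_n$ is large compared with $n^{-1/2}$.

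By~\eqref{eq:tree}, $w_0(x)=2^{|x|}(1+|x|)^2$. Let $m$ be a large integer and $n_0=2^m$. We condition on the event that the first $n_0$ steps follow a given ray from the root, so that $|X_{n_0}|=n_0$. This event has positive probability. Let $x_*$ be the vertex of the ray at depth $n_0/4$, and let $\mathsf T$ be the subtree rooted at $x_*$. We take $m$ so large that $(1-\gamma_{n_0/4})^{-2}\leq5/4$. Define
\[
\tau=\inf\Big\{n\geq n_0:\ X_n=x_*\ \text{ or }\ \max_{x\in\mathsf T}\frac{w_n(x)}{w_0(x)}>\frac32\Big\}.
\]
For $n_0\leq n<\tau$, every child $y$ of a vertex $x\in\mathsf T$ satisfies $w_n(y)\geq2w_0(x)\geq\frac43w_n(x)$. From $X_n=x$, the sampler therefore moves to the parent with probability $1/4$. It moves to a child $y$ with probability $w_n(x)/(4w_n(y))\leq3/16$, and it stays at $x$ with probability at least $1/4$.

\medskip
\emph{Step 1: the weights on $\mathsf T$ change little.} Suppose that the sampler is at $x$ at some time in $[n_0,\tau)$. With probability $1/4$ it moves to the parent of $x$. Let $L_k$ be the depth of the last common ancestor of $x$ and $X_k$. This depth changes only when $X_k$ is an ancestor of $x$. By the above transition probabilities, $(4/3)^{L_k}$ is a supermartingale until $\tau$ or the return to $x$. From the parent, the probability of returning to $x$ by time $\tau$ is thus at most $3/4$. So each visit to $x$ before $\tau$ is followed by another one, no later than $\tau$, with conditional probability at most $15/16$.

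Suppose that $\tau<\infty$ and $w_\tau(x)>\frac32w_0(x)$ for some $x\in\mathsf T$. Let $n$ be the first time $n\geq n_0$ such that $X_n=x$. By time $n$, the weight of $x$ has been updated at most twice, so $w_n(x)\leq\frac54w_0(x)$. Each later visit multiplies this weight by at most $e^{2\gamma_n}$. There are therefore at least $c/\gamma_n$ visits to $x$ during $(n,\tau]$, with $c=\frac12\log\frac65$. A union bound over $n$ gives
\begin{equation}\label{eq:step1}
\PP\Big(\tau<\infty,\ \max_{\mathsf T}\frac{w_\tau}{w_0}>\frac32\Big)\leq\sum_{n\geq n_0}\Big(\frac{15}{16}\Big)^{c/\gamma_n}.
\end{equation}
Since $\gamma_n\log n\to0$, the right-hand side tends to zero as $m\to\infty$.

\medskip
\emph{Step 2: an outward drift.} For $n_0\leq n\leq\tau$, let $H_n$ be the sum of $2^{-|y|}w_n(y)$ over the vertices $y\neq x_*$ of the path from $x_*$ to $X_n$. Let $n<\tau$ and $X_n=x$. Before the weight update, the mean increment of this sum is
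\[
-\frac14\,2^{-|x|}w_n(x)+\sum_{y\text{ child of }x}\frac{w_n(x)}{4w_n(y)}\,2^{-|x|-1}w_n(y)=0.
\]
The update can only increase the sum. When $X_{n+1}=x$, it adds at least $\frac12\gamma_{n+1}(1+|x|)^2$. Therefore
\begin{equation}\label{eq:drift}
\PE[H_{n+1}-H_n\,|\,\F_n]\geq\tfrac18\,\gamma_{n+1}|X_n|^2,\qquad|H_{n+1}-H_n|\leq C|X_n|^2.
\end{equation}
Comparing sums with integrals, we also have, for $n<\tau$,
\begin{equation}\label{eq:Hdepth}
\tfrac13\big(|X_n|^3-(n_0/4)^3\big)\leq H_n\leq\tfrac12\big(|X_n|+2\big)^3.
\end{equation}
In particular $H_{n_0}\geq8^m/4$.

\medskip
\emph{Step 3: crossing successive scales.} For $j\geq m$, let $t_j$ be the first time $n\geq n_0$ at which $H_n\geq8^j/4$. Thus $t_m=n_0$. Stage $j$ runs from $t_j$ to $t_{j+1}$. We say that it \emph{fails} if, at some time $n\leq\tau$ with $t_j\leq n<t_{j+1}$, either $H_n<8^j/8$ or $n=t_j+4^j$.

Suppose that stage $j$ starts before $\tau$ and that no earlier stage has failed. Until the stage ends or fails, or $\tau$ occurs, we have $n+1\leq4^{j+1}$. By~\eqref{eq:Hdepth}, we also have $c2^j\leq|X_n|\leq C2^j$. By~\eqref{eq:drift}, the process $\bar H_s=4^{-j}(H_{t_j+s}-H_{t_j})$ then has increments bounded by a constant $C_3$, and conditional drift at least $\delta_j=c\gamma_{4^{j+1}}$. By Hoeffding's lemma, the process
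\[
\exp\Big(-\frac{\delta_j}{C_3^2}\bar H_s+\frac{\delta_j^2}{2C_3^2}\,s\Big),
\]
stopped at the first of these times, is a supermartingale. The first kind of failure requires $\bar H_s\leq-2^j/8$. The second kind requires $\bar H_s\leq2\cdot2^j$ at $s=4^j$. With $b_j=2^j\delta_j$, the conditional probability of failure is therefore at most
\[
\exp\Big(-\frac{b_j}{8C_3^2}\Big)+\exp\Big(\frac{4b_j-b_j^2}{2C_3^2}\Big).
\]
The assumption $\sqrt n\,\gamma_n/\log\log n\to\infty$ gives $b_j/\log j\to\infty$. These bounds are thus summable, and their sum over $j\geq m$ tends to zero as $m\to\infty$.

If $\tau<\infty$ and $X_\tau=x_*$, then $H_\tau=0$, so that some stage has failed. Combining this with~\eqref{eq:step1}, we find for large $m$ that, with conditional probability at least $1/2$, $\tau=\infty$ and no stage fails. On this event $H_n\to\infty$, and $|X_n|\to\infty$ by~\eqref{eq:Hdepth}. Moreover, the weights of the root and of its child outside the ray are never updated. The ratio of their relative weights remains $1/8$ instead of tending to $1$. So~\eqref{eq:ratio} fails, and hence so does~\eqref{eq:l1}.\qed

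\subsection{Proof of Proposition~\ref{prop:improper}}

We first note that~\eqref{eq:local} holds without A4. Its proof uses only~\eqref{eq:beta} and the first $N+1$ transitions. These transitions involve the weights of a deterministic finite set of strata, which we may take to contain $F$. We can therefore compute the Poisson solutions after changing the weights outside this set to fixed values for which $w_n\in\W$.

Choose $i$ and $j$ with $\eta=w_0(j)-w_0(i)>0$. We build the step-sizes in blocks. Block $m\geq1$ consists of $N_m$ steps of size $1/N_m$, where $(N_m)$ is increasing and $N_m\geq2^m/\eps_0^2$. Then A3 and~\eqref{eq:small} hold, and $w_n\leq e^{2m}w_0$ throughout block $m$. Let $\delta_m(l)$ be the increase of $w_n(l)$ during this block. By~\eqref{eq:beta}, $\sum_l\delta_m(l)/w_0(l)\leq e^{2m}$. For every finite connected set $F$ containing $i$, it follows that
\[
\delta_m(i)\leq e^{2m}\Big(\sum_{l\in F}\frac1{w_0(l)}\Big)^{-1}+\sum_{l\in F}|\delta_m(l)-\delta_m(i)|.
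\]
Since A4 fails, we can choose $F$ so that the first term is at most $2^{-m}\eta/8$. Apply~\eqref{eq:local} with $f=\un_l-\un_i$ to the algorithm restarted at the beginning of the block, and sum by parts against the non-decreasing sequence $(S_n)$. This gives
\[
\PE\big[|\delta_m(l)-\delta_m(i)|\big]\leq C|F|^2e^{2m}\Big(\sum_{l'\in F}w_0(l')\Big)N_m^{-1/2}\qquad(l\in F).
\]
We can thus choose $N_m$ so large that $\PE[\delta_m(i)]\leq2^{-m}\eta/4$. By Markov's inequality, $\sup_nw_n(i)\leq w_0(i)+\eta/2$ with probability at least $1/2$. Since $w_n(j)\geq w_0(i)+\eta$ for all $n$, the ratio $w_n(i)/w_n(j)$ then stays away from $1$.\qed

\end{document}
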